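# Layered variations do not exhaust the minimum principle for a strongly nonlinear elliptic equation with control in the leading term

Claude

*Autonomous unpublished manuscript*

We consider optimal control of a single uniformly monotone second order elliptic equation in $n\ge 3$ variables, with data whose derivatives in the state and its gradient are Lipschitz continuous. The minimum principle obtained from layered variations of all ranks is shown to imply, for every cost, the principle obtained from arbitrary periodic variations if and only if the flux along the reference state does not depend on the control. In every other case we construct a gradient-dependent cost for which the reference control satisfies the layered principle strictly and is not locally optimal. This covers two isotropic linear conductors of any contrast under one load. For a suitable pair of anisotropic nonlinear conductors the same happens with a linear cost, and laminates miss some attainable mean currents. The proof rests on a separating function and on a long thin inclusion that produces a critical point.

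AMS Subject Classification: 49K20, 49J45, 35B27, 74Q15.

Key words: Pontryagin Minimum Principle, control in the leading term, needle-like variation, laminate, nonlinear conductivity.

## 1. Introduction

We study the following problem for one elliptic equation in a bounded domain $\Omega\subset\mathbb R^n$, $n\ge2$.

Minimize

$$J(u)=\int_\Omega g(x,u,y,\nabla y)\,dx \tag{1}$$

subject to

$$u\in U_{ad}=\{u\in L^\infty(\Omega;\mathbb R^m):\ u(x)\in Q\ \text{a.e.}\}, \tag{2}$$

$$-\operatorname{div}a(x,u,y,\nabla y)+b(x,u,y,\nabla y)=0\ \text{ in }\Omega,\qquad y\in H^1_0(\Omega). \tag{3}$$

The set $Q\subset\mathbb R^m$ is arbitrary. The data are only measurable in $x$. In the state and its gradient they are subject to the monotonicity and smoothness conditions of section 2. The essential point is that the control may enter the leading term $a$.

For $n=1$, Goebel and Raitums [9] proved the Pontryagin Minimum Principle under the hypothesis that $a$ does not depend on the control. Without this hypothesis the principle fails and must be modified [8]. They found this surprising, since for one equation in several variables the classical principle survives [19].

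In several variables the one-dimensional condition can be applied across a thin layer of any orientation. A layer parallel to the jump of the flux gives the classical principle, and other orientations give further conditions; see [12,13,18], and [23] for ellipses. Layering can also be iterated, which leads to laminates of arbitrary rank. We call the totality of these conditions the *layered principle*. Is it the whole minimum principle for a single equation? In other words, does the one-dimensional theory, used in all directions and on all scales, yield every pointwise condition?

The known results point towards a positive answer. For two isotropic linear conductors laminates give the exact relaxation when the cost does not contain the gradient [2,15], and also for the quadratic gradient costs of [10,16]. For nonlinear laws Raitums [20] described the weak closure of the states by a quasiconvex envelope, and for isotropic laws he computed this envelope on the characteristic cone by laminates. In [17] a gap remains between the necessary conditions and what laminates attain. The failures of laminates known to us all involve several fields. They concern systems [1,3,14,21], three simultaneous loads [5,6], or several contrasts on one geometry [4].

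We show that for $n\ge3$ the answer is negative whenever the control really acts on the flux. Theorem 2 says that the hypothesis of [9], imposed along the reference state, is necessary and sufficient for the layered principle to be complete for all costs. If it is violated, there is a gradient-dependent cost for which the reference control passes every layered test strictly and is still not locally optimal. Neither large contrast nor any special structure of the equation is needed. In particular, laminates do not give the relaxation of the classical design problem for two isotropic conductors with general convex gradient costs. Theorem 3 shows that for suitable anisotropic nonlinear laws, arbitrarily close to linear ones, they fail even for a linear cost. The costs and these nonlinear laws are constructed for the purpose, and the case $n=2$ is not decided.

Three known ideas enter the proof. Layering parallel to the jump of the flux is due to Raitums. The function of Lemma 3 is a variant of the separating functions of Székelyhidi for $2\times2$ matrices [22]; see [7] and [11, Section 3]. That fields in space can degenerate in a way forbidden to laminates was shown, for three loads, in [5,6], and was combined with modulated laminates in [4]. The new element is Lemma 4, which produces such a degeneration for one field and for an arbitrary pair of materials.

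Section 2 contains the assumptions and the precise form of the two principles. The construction is carried out in section 3. In section 4 we derive the necessary condition that serves for comparison, and in section 5 we prove the main results.

## 2. Notations and assumptions

We write $|\cdot|$ for Euclidean norms and for Lebesgue measure, $\|\cdot\|_p$ for the norm of $L^p$, and $\|y\|_0=\|\nabla y\|_2$. The coordinate vectors are $\mathbf i_1,\dots,\mathbf i_n$, and $\operatorname{fr}$ is the fractional part. The letter $C$ denotes various constants. The functions $a,b,g$ have the arguments $(x,r,s,t)\in\Omega\times Q\times\mathbb R\times\mathbb R^n$, and $D$ is the derivative in $(s,t)$.

**A1:** The functions $a,b,g$ are of class $C^1$ in $(s,t)$. After substitution of $r=u(x)$, $u\in U_{ad}$, they are measurable in $x$.

**A2:** There is a constant $M$ such that, for a.e. $x$ and all $r\in Q$:

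(i) $a,b,g$ and $Dg$ are bounded by $M$ at $(s,t)=0$;

(ii) $|Da|,|Db|\le M$;

(iii) $Da,Db,Dg$ are Lipschitz continuous in $(s,t)$ with constant $M$.

**A3:** There is $\alpha>0$ such that $a_t v\cdot v\ge\alpha|v|^2$ for all $v\in\mathbb R^n$. Moreover, for each $u\in U_{ad}$ the operator $H^1_0(\Omega)\to H^{-1}(\Omega)$ in (3) is strongly monotone with constant $\alpha$.

Thus (3) has a unique solution $y(u)$. Fix $u_0\in U_{ad}$ and put $y_0=y(u_0)$. We call $u_0$ *locally optimal* if $J(u)\ge J(u_0)$ whenever $|\{u\ne u_0\}|$ is small enough. An upper index $0$ means evaluation at $(x,u_0,y_0,\nabla y_0)$. The Hamiltonian and the adjoint state $z_0\in H^1_0(\Omega)$ are defined by

$$H=g+b\,z_0(x)+a\cdot\nabla z_0(x),\qquad \int_\Omega(H^0_s\varphi+H^0_t\cdot\nabla\varphi)\,dx=0\quad\forall\varphi\in H^1_0(\Omega). \tag{4}$$

By A3 this linear problem for $z_0$ is coercive.

Given a finite list $u_1,\dots,u_N\in U_{ad}$, we freeze the data at a point $x$. For $i=0,\dots,N$ and $e\in\mathbb R^n$ let

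$$\begin{aligned}A_i(x,e)&=a(x,u_i(x),y_0(x),\nabla y_0(x)+e)-a^0(x),\\ H_i(x,e)&=H(x,u_i(x),y_0(x),\nabla y_0(x)+e)-H^0(x).\end{aligned} \tag{5}$$

The argument $x$ is often omitted. We have $A_0(0)=0$ and

$$(A_i(e)-A_i(e'))\cdot(e-e')\ge\alpha|e-e'|^2,\qquad |A_i(e)-A_i(e')|\le M|e-e'|. \tag{6}$$

A *div-curl pair* is a field $(e,j)\in L^2_{loc}$ with $\operatorname{curl}e=0$ and $\operatorname{div}j=0$. A *pattern* is a measurable map $\chi:\mathbb R^n\to\{0,\dots,N\}$ that is periodic with the unit cube $Y$ as cell. Means over the cell are denoted by $\langle\cdot\rangle$. By (6) there is exactly one periodic div-curl pair $Z=(e,j)$ with $\langle e\rangle=0$ and $j=A_\chi(e)$. We call it the *field of* $\chi$. The *composite principle* at $x$ is the condition

$$\langle H_\chi(e)\rangle\ge0\qquad\text{for every pattern }\chi. \tag{7}$$

It states that the constant pattern $0$ is globally optimal in the frozen periodic problem.

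Let $\Lambda=\{\zeta=(e,j)\in\mathbb R^{2n}: e\cdot j=0\}$. Every element of $\Lambda$ has a *normal*, that is, a unit vector $\nu$ with $e\parallel\nu$ and $j\perp\nu$. A *laminate* is a finite family of leaves $(i_l,\zeta_l)$, where $\zeta_l=(e_l,A_{i_l}(e_l))$, with weights $\pi_l>0$ of sum one, built by the following rules. A single leaf is a laminate. A convex combination of two laminates is a laminate if their barycentres $\bar\zeta=(\bar e,\bar j)=\sum\pi_l\zeta_l$ differ by an element of $\Lambda$.

A function on $\mathbb R^{2n}$ is *$\Lambda$-convex* if it is convex on all lines with direction in $\Lambda$. Both $e\cdot j$ and $-e\cdot j$ are examples. By induction, every such function $F$ and every laminate satisfy

$$\sum\pi_lF(\zeta_l)\ge F(\bar\zeta). \tag{8}$$

The *layered principle* at $x$ is the condition

$$\sum\pi_lH_{i_l}(e_l)\ge0\qquad\text{for every laminate with }\bar e=0. \tag{9}$$

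A single leaf gives the classical Pontryagin Minimum Principle

$$H_i(0)\ge0,\qquad i=1,\dots,N. \tag{10}$$

Two leaves with normal $\nu$ give, as the weight of the control $u_i$ tends to zero, the one-dimensional condition

$$H_i(\tau\nu)-\tau H^0_t\cdot\nu\ge0,\qquad\text{where }\ \nu\cdot A_i(\tau\nu)=0. \tag{11}$$

Finally, for an open set $G$ let $\mathcal Z(G)$ be the closure in $L^2$ of the pairs $(\nabla\varphi,j)$ with $\varphi,j\in C_c^\infty(G)$ and $\operatorname{div}j=0$. As is well known, $\mathcal Z(\mathbb R^n)$ contains all square integrable div-curl pairs. Distances from $\mathcal Z(G)$ are taken in $L^2$.

## 3. Preliminaries

The first two lemmas are standard.

**LEMMA 1.** *Let $\omega\subset G$ be bounded and measurable, let $\lambda\in\Lambda$ have the normal $\nu$, and let $\psi\in L^\infty(\mathbb R)$ be periodic with mean zero. Then*

$$\operatorname{dist}\big(1_\omega\,\psi(k\,x\cdot\nu)\lambda,\ \mathcal Z(G)\big)\to0\qquad\text{as }k\to\infty .$$

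PROOF: Since $\psi$ is bounded, we may replace $1_\omega$ by a function $\varphi\in C_c^\infty(G)$. Let $\lambda=(e,j)$, let $\Psi$ be a primitive of $\psi$, and put $w=k^{-1}\varphi\,\Psi(k\,x\cdot\nu)$. The pair

$$\big((e\cdot\nu)\nabla w,\ (\nu\cdot\nabla w)j-(j\cdot\nabla w)\nu\big)$$

belongs to $\mathcal Z(G)$ and differs from $\varphi\,\psi(k\,x\cdot\nu)\lambda$ by $O(1/k)$. ■

In the next lemma the cell may be any parallelepiped, and norms are those of $L^2$ over the cell, without normalization.

**LEMMA 2.** *Let $Z$ be the field of $\chi$, let $Z^*=(e^*,A_\chi(e^*))$ with $e^*\in L^2$, and let $Z'=(e',j')$ be a periodic div-curl pair with $\langle e'\rangle=0$. Then*

$$\|Z-Z^*\|_2\le C\,\|Z'-Z^*\|_2, \tag{12}$$

*where $C$ depends only on the constants in (6).*

PROOF: Put $j^*=A_\chi(e^*)$ and $\Delta=\|Z'-Z^*\|_2$. The field $e-e'$ is orthogonal to $j-j'$. Hence

$$\alpha\|e-e^*\|_2^2\le\int(j-j^*)\cdot(e'-e^*)+\int(j'-j^*)\cdot(e-e')\le(M+1)\Delta\|e-e^*\|_2+\Delta^2 .$$

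Together with $|j-j^*|\le M|e-e^*|$ this gives (12). ■

By (12) and dominated convergence, $Z$ depends continuously in $L^2(Y)$ on $\chi$, with respect to convergence in measure. It also depends continuously on the maps $A_i$ satisfying (6), with respect to locally uniform convergence.

We now introduce the function that separates laminates from general patterns. For $\zeta=(e,j)$ put $\zeta^\pm=(j\pm e)/2$. For $c\in\mathbb R^n$ and $0<4\delta\le|c|$ let

$$f(\zeta)=\Big(|\zeta^-|^2-\big(|\zeta^+-c|-2\delta\big)_+^2\Big)_+-\big(\delta-|\zeta^+-c|\big)_+^2 . \tag{13}$$

**LEMMA 3.** *The function $f$ is $\Lambda$-convex and has the following properties.*

*(i) $f(\zeta)\le0$ if $(e-v)\cdot(j-v)\ge0$ for all $v$ with $|v-c|\le2\delta$.*

*(ii) $f(\zeta)=0$ if $|\zeta|<|c|/2$ or $e\cdot j\ge3|c||\zeta|$.*

*(iii) $|f(\zeta)-f(\zeta')|\le C(|\zeta|+|\zeta'|)|\zeta-\zeta'|$ with an absolute constant $C$.*

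PROOF: The functions $\ell_v(\zeta)=-(e-v)\cdot(j-v)=|\zeta^-|^2-|\zeta^+-v|^2$ are affine on lines with direction in $\Lambda$. The first term in (13) equals

$$\max\Big\{0,\ \max_{|v-c|\le2\delta}\ell_v\Big\}.$$

This proves (i), and it proves $\Lambda$-convexity on the open set $|\zeta^+-c|>\delta$. On the open set $|\zeta^+-c|<2\delta$ we have $f=\max_{|v-c|\ge\delta}\ell_v$. The two sets cover $\mathbb R^{2n}$, and convexity on a line is a local property.

If $|\zeta|<|c|/2$, then $|\zeta^+-c|-2\delta>|\zeta^-|$, because $|\zeta^+|+|\zeta^-|\le|\zeta|$. Hence $f(\zeta)=0$. Now let $\zeta\neq0$ and $e\cdot j\ge3|c||\zeta|$. For $|v-c|\le2\delta$ we have $-\ell_v\ge e\cdot j-3|c||\zeta^+|\ge0$. Also $|\zeta^+|\ge3|c|$, since $|\zeta^+|^2\ge e\cdot j$. So both terms in (13) vanish, and (ii) is proved.

Finally $|\nabla f|\le C(|\zeta|+|c|)$ almost everywhere. By (ii) this improves to $|\nabla f|\le C|\zeta|$, which gives (iii). ■

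The following lemma is the heart of the construction. In it $\theta_1$ and $\theta_2$ will be densities of thin layers of a foreign material, and $h$ will be the field in the host. The first density has the shape of a long wire, the second that of a ball.

**LEMMA 4.** *Let $n\ge3$. Let $\lambda_l=(e_l,j_l)\in\Lambda$, $l=1,2$, be such that $e_1=0$ and $q_l=j_l+e_l$ is a positive multiple of $\mathbf i_l$. Then there are nonnegative functions $\theta_1,\theta_2\in C_c^\infty(\mathbb R^n)$, with disjoint supports not containing the origin, and a continuous field $h\in L^2\cap L^\infty$ with $h(0)\ne0$, such that*

$$(h,h)+\theta_1\lambda_1+\theta_2\lambda_2\in\mathcal Z(\mathbb R^n), \tag{14}$$

$$(h(x)-h(0))\cdot q_l>0\qquad\text{for }x\in\operatorname{supp}\theta_l,\quad l=1,2. \tag{15}$$

PROOF: Put $p_l=j_l-e_l$. Then $p_1=q_1$ and $|p_2|=|q_2|>0$. Let $\Gamma=c_n|x|^{2-n}$ be the fundamental solution of $-\Delta$. For $P\in C_c^\infty(\mathbb R^n;\mathbb R^n)$ put $\mathcal KP=\nabla\Gamma*\operatorname{div}P$. This field is smooth and $O(|x|^{-n})$, and $(\mathcal KP,\mathcal KP+P)$ is a div-curl pair. Therefore (14) holds for any $\theta_1,\theta_2$ if we take

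$$h=\mathcal K(\theta_1p_1)+\mathcal K(\theta_2p_2)-\theta_2e_2 .$$

*The ball.* Let $\beta_2\ge0$, $\beta_2\not\equiv0$, be smooth, radial about a point $x^*$ with $|x^*|>1$, and supported in $|x-x^*|\le1$. Put $h_2=\mathcal K(\beta_2p_2)-\beta_2e_2$. By Newton's theorem $h_2(0)\cdot\mathbf i_1$ is a positive multiple of

$$n(\omega\cdot\mathbf i_1)(\omega\cdot p_2)-p_2\cdot\mathbf i_1,\qquad\omega=x^*/|x^*| .$$

This function of $\omega$ is even and has mean zero on the unit sphere. It is not identically zero, since $p_2\neq0$. So it is negative at some $\omega$ with $\omega\cdot\mathbf i_2>0$. We fix $x^*$ in this direction with $x_2^*\ge2$. Then $h_2(0)\cdot\mathbf i_1=-\kappa<0$, and $x_2\ge1$ on $\operatorname{supp}\beta_2$.

*The wire.* Write $x'=x-x_1\mathbf i_1$. Fix $d\ge2$ so large that $|h_2|\le\kappa/2$ on the cylinder

$$T=\{x:\ |x'+d\,\mathbf i_2|\le1\}.$$

Let $\beta_1\ge0$, $\beta_1\not\equiv0$, be smooth, supported in $T$, and dependent only on $|x'+d\,\mathbf i_2|$. Choose $\psi\in C_c^\infty(\mathbb R)$ with $\psi\ge0$ and $\psi'(0)=1$. For $L\ge1$ put

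$$\theta_1=|p_1|^{-1}L\,\psi(x_1/L)\,\beta_1,\qquad h_1=\mathcal K(\theta_1p_1)=\nabla\Gamma*\big(\psi'(x_1/L)\beta_1\big).$$

Since $n\ge3$, the integral $V=\nabla\Gamma*\beta_1$ converges absolutely. The function $\psi'$ is Hölder continuous with exponent $1/2$. Hence, uniformly in $x\in\mathbb R^n$,

$$|h_1(x)-\psi'(x_1/L)V(x)|\le CL^{-1/2}\int_T|x-\tilde x|^{3/2-n}d\tilde x\le CL^{-1/2}, \tag{16}$$

where we used $n-3/2>1$. By symmetry $V\cdot\mathbf i_1=0$. Outside $T$, Newton's theorem in $n-1$ variables gives

$$V(x)=-c_0\,\frac{x'+d\,\mathbf i_2}{|x'+d\,\mathbf i_2|^{n-1}},\qquad c_0>0 .$$

For $x_2\ge1$ it follows that

$$(V(x)-V(0))\cdot\mathbf i_2\ge c_0\big(d^{2-n}-(d+1)^{2-n}\big)=:\kappa'>0 .$$

*Choice of the parameters.* Put $\theta_2=\eta\beta_2$, where $\eta>0$ satisfies $4\eta\|h_2\|_\infty\le\kappa'$. Then $h=h_1+\eta h_2$. As $L\to\infty$, (16) gives, uniformly in $x$,

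$$\begin{aligned}(h(x)-h(0))\cdot\mathbf i_1&\ge\eta\kappa/2-o(1)&&\text{on }T,\\ (h(x)-h(0))\cdot\mathbf i_2&\ge\kappa'/2-o(1)&&\text{on }\operatorname{supp}\beta_2 .\end{aligned}$$

Moreover $h(0)\cdot\mathbf i_1=-\eta\kappa+o(1)$. Every sufficiently large $L$ has the required properties. ■

We can now treat an arbitrary pair of materials.

**LEMMA 5.** *Let $n\ge3$. Let $A_0,A_1$ satisfy (6), let $A_0$ have a Lipschitz continuous derivative, and let $A_0(0)=0\ne A_1(0)$. Then there are a $\Lambda$-convex function $F\in C^\infty(\mathbb R^{2n})$ with $|\nabla F|\le C(1+|\zeta|)$, and a pattern $\chi$ with values in $\{0,1\}$ and field $Z$, such that*

*(i) $F$ vanishes near $0$ and on the set $e\cdot j\ge(1+|\zeta|)/4$;*

*(ii) $F\ge0$ on $\Lambda$;*

*(iii) $\langle F(Z)\rangle<0$.*

PROOF: *Normalization.* Write the derivative of $A_0$ at $0$ as $B^2+B'$, with $B$ symmetric and positive definite and $B'$ skew. The substitution

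$$x\mapsto B^{-1}x,\qquad e\mapsto Be,\qquad j\mapsto B^{-1}(j-B'e)$$

preserves div-curl pairs and the product $e\cdot j$. It preserves (6) with other constants, which we again call $\alpha$ and $M$. After this substitution and a rotation we may assume that

$$|A_0(e)-e|\le C|e|^2 \tag{17}$$

and that $A_1(0)$ is a positive multiple of $\mathbf i_1$. Cubes are turned into parallelepipeds of a fixed shape.

Put $\lambda_1=(0,A_1(0))$. For $\tau\ge0$ let $e(\tau)$ be the solution of $e+A_1(e)=\tau\mathbf i_2$. The continuous function $e(\tau)\cdot A_1(e(\tau))$ equals $-|e(0)|^2<0$ at $\tau=0$. By (6) it is positive for large $\tau$. A zero of it gives $\lambda_2=(e_2,A_1(e_2))\in\Lambda$ as required in Lemma 4. Let $\nu_l$ be a normal of $\lambda_l$.

Take $h,\theta_1,\theta_2$ from Lemma 4. Put $K_l=\operatorname{supp}\theta_l$ and $K=K_1\cup K_2$. Let $\gamma>0$ be a lower bound for the left sides of (15). Fix $\delta>0$ with

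$$4\delta\le|h(0)|,\qquad 4\delta|q_l|\le\gamma\quad(l=1,2).$$

For small $\varepsilon>0$ let $f$ be the function (13) with $c=\varepsilon h(0)$ and with $\varepsilon\delta$ in place of $\delta$. The constants below do not depend on $\varepsilon$.

*The pattern.* On $K$ replace $h$ and $\theta_1+\theta_2$ by simple functions $\tilde h$ and $\tilde\theta\ge0$ that differ from them by at most $\varepsilon$. Outside $K$ put $\tilde h=h$ and $\tilde\theta=0$. Let

$$\zeta^0(x)=\big(\varepsilon\tilde h(x),A_0(\varepsilon\tilde h(x))\big).$$

By (17), $\zeta^0=\varepsilon(h,h)+O(\varepsilon^2)$, both uniformly and in $L^2(\mathbb R^n)$. For $x\in K_l$ let $\zeta^1(x)=(e,A_1(e))$ with $e=\varepsilon\tilde h+e_l+\tau\nu_l$, where $\tau$ solves

$$\nu_l\cdot A_1(\varepsilon\tilde h+e_l+\tau\nu_l)=\nu_l\cdot A_0(\varepsilon\tilde h).$$

The left side increases in $\tau$ with slope at least $\alpha$. At $\tau=0$ both sides are $O(\varepsilon)$. So $\tau=O(\varepsilon)$, and

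$$\tilde\lambda:=\zeta^1-\zeta^0=\lambda_l+O(\varepsilon)\qquad\text{on }K_l .$$

Here $\tilde\lambda$ is a simple function whose values lie in $\Lambda$ and have the normal $\nu_l$.

Define $\chi(x)=1$ if $x\in K_l$ and $\operatorname{fr}(k\,x\cdot\nu_l)<\varepsilon\tilde\theta(x)$ for some $l$, and $\chi(x)=0$ otherwise. Put

$$Z^*=\zeta^0+\chi\tilde\lambda=\big(\zeta^0+\varepsilon\tilde\theta\tilde\lambda\big)+(\chi-\varepsilon\tilde\theta)\tilde\lambda .$$

Then $Z^*=(e^*,A_\chi(e^*))$. The first bracket is within $C\varepsilon^2$ in $L^2$ of $\varepsilon$ times the pair (14). The last term is a finite sum of fields of the kind treated in Lemma 1. We can therefore fix $k$ so large that

$$\operatorname{dist}(Z^*,\mathcal Z(\mathbb R^n))\le C\varepsilon^2,\qquad|\{\chi=1\}|\le C\varepsilon .$$

In particular $\|Z^*\|_2\le C\varepsilon^{1/2}$.

Choose a smooth compactly supported div-curl pair $Z'$ within $C\varepsilon^2$ of $Z^*$. Choose a cell $Y'$ of the fixed shape whose interior contains $\operatorname{supp}Z'$, the set $K$ and the unit ball. Extend $\chi$ and $Z'$ periodically from $Y'$, and let $Z$ be the field of $\chi$. Lemma 2 gives $\|Z-Z^*\|_{L^2(Y')}\le C\varepsilon^2$. By Lemma 3 (iii),

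$$\int_{Y'}f(Z)\,dx\le\int_{Y'}f(Z^*)\,dx+C\varepsilon^{5/2}. \tag{18}$$

*The sign.* Let $x\in K_l$ and $|v-\varepsilon h(0)|\le2\varepsilon\delta$. We have

$$\zeta^1-(v,v)=\tilde\lambda+(\varepsilon h-v,\varepsilon h-v)+O(\varepsilon^2).$$

Since $\tilde\lambda\in\Lambda$, the scalar product of the two components of this pair is

$$(\varepsilon h(x)-v)\cdot q_l+O(\varepsilon^2)\ge\varepsilon(\gamma-2\delta|q_l|)-C\varepsilon^2>0$$

for small $\varepsilon$. By Lemma 3 (i), $f(Z^*)\le0$ wherever $\chi=1$.

Where $\chi=0$, (17) gives $|(Z^*)^-|\le C\varepsilon^2|\tilde h|^2$. Thus the first term in (13) contributes at most $C\varepsilon^4$ to the integral. There is a ball $U$ about the origin, of radius at most one, independent of $\varepsilon$ and disjoint from $K$, on which $|h-h(0)|\le\delta/4$. On $U$ the second term in (13) is at most $-\varepsilon^2\delta^2/4$ for small $\varepsilon$. Hence (18) yields

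$$\int_{Y'}f(Z)\,dx\le-\tfrac14|U|\delta^2\varepsilon^2+C\varepsilon^{5/2}<0$$

for small $\varepsilon$.

*Conclusion.* Return to the original variables and rescale the cell to $Y$. By Lemma 3 (ii), $f$ vanishes near $0$ and on the set $e\cdot j\ge C\varepsilon|\zeta|$. Fix $\varepsilon$ so small that also $C\varepsilon\le1/8$. Let $F$ be the convolution of $f$ with a nonnegative mollifier of sufficiently small radius. Then $F$ is $\Lambda$-convex and satisfies (i). The gradient bound and (iii) follow from Lemma 3 (iii). For $\lambda\in\Lambda$ the function $\tau\mapsto F(\tau\lambda)$ is convex and vanishes near $0$, which gives (ii). ■

## 4. Minimum Principle

We next show that (7) is necessary for local optimality. The argument is of the homogenization type used in [12,19]. The pattern is inserted into a needle set made of layers parallel to its mean flux.

**THEOREM 1.** *Let $n\ge2$, assume A1–A3, and fix $u_1,\dots,u_N\in U_{ad}$. If $u_0$ is locally optimal, then the composite principle (7) holds for a.e. $x\in\Omega$. At every point, (7) implies (9).*

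PROOF: The patterns form a separable space under convergence in measure, and the left side of (7) is continuous in $\chi$. So it suffices to treat one pattern. Its field $Z(x,\cdot)\in L^2(Y)$ is measurable in $x$.

Suppose that (7) fails on a set of positive measure. By Lusin's theorem there are $\kappa>0$ and a compact set $S\subset\Omega$, $|S|>0$, on which $y_0,\nabla y_0,z_0,\nabla z_0$ are bounded, $x\mapsto Z(x,\cdot)$ is continuous, and

$$\langle H_\chi(x,e(x,\cdot))\rangle\le-\kappa .$$

Let $0<\varepsilon<1$. Split $S$ into finitely many measurable sets $S_l$. Choose div-curl pairs $Z_l=(e_l,j_l)$ that are trigonometric polynomials, such that $\langle e_l\rangle=0$ and

$$\|Z(x,\cdot)-Z_l\|_{L^2(Y)}\le\varepsilon\qquad\text{for }x\in S_l .$$

On $S_l$ put $\bar b(x)=\langle b(x,u_\chi(x),y_0(x),\nabla y_0(x)+e_l)\rangle-b^0(x)$. The function $\bar b$ and the vectors $\langle j_l\rangle$ are bounded independently of $\varepsilon$.

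Take unit vectors $\nu_l\perp\langle j_l\rangle$ and put

$$E_l=\{x\in S_l:\operatorname{fr}(k_0\,x\cdot\nu_l)<\varepsilon\},\qquad E=\bigcup_l E_l .$$

As $k_0\to\infty$, $1_{E_l}$ tends weakly to $\varepsilon1_{S_l}$. By Lemma 1 and the compactness of the embedding $L^2\subset H^{-1}$, we can fix $k_0$ such that $\varepsilon|S|/2\le|E|\le2\varepsilon|S|$ and

$$\operatorname{dist}\Big(\sum_l1_{E_l}(0,\langle j_l\rangle),\mathcal Z(\Omega)\Big)+\|1_E\bar b\|_{H^{-1}}\le C\varepsilon . \tag{19}$$

Define $u^k(x)=u_{\chi(kx)}(x)$ on $E$ and $u^k=u_0$ elsewhere, and put

$$(e^k,j^k)=\sum_l1_{E_l}Z_l(kx).$$

As $k\to\infty$, integrals over $E_l$ of functions of $x$, $\chi(kx)$ and $Z_l(kx)$ tend to the integrals of their cell means. This is the usual Riemann–Lebesgue lemma, since the integrands below are bounded and continuous in $Z_l$. All following estimates hold for fixed $\varepsilon$ and large $k$.

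Each $Z_l-(0,\langle j_l\rangle)$ is a finite sum of plane waves as in Lemma 1. Hence by (19) there is a pair $(\nabla\varphi^k,\sigma^k)\in\mathcal Z(\Omega)$ within $C\varepsilon$ of $(e^k,j^k)$. Since $e^k\rightharpoonup0$, Rellich's theorem gives $\|\varphi^k\|_2\le C\varepsilon$. By A2 and the choice of $Z_l$,

$$\|a(x,u^k,y_0+\varphi^k,\nabla y_0+\nabla\varphi^k)-a^0-\sigma^k\|_2\le C\varepsilon .$$

The function $b(x,u^k,y_0,\nabla y_0+e^k)-b^0$ tends to $1_E\bar b$ weakly in $L^2$, hence strongly in $H^{-1}$. So by A2 and (19), $y_0+\varphi^k$ satisfies (3), with the control $u^k$, up to an error $C\varepsilon$ in $H^{-1}$. By A3 the increment $\rho=y(u^k)-y_0$ obeys

$$\|V\|_2\le C\varepsilon,\qquad V:=(\rho,\nabla\rho-e^k). \tag{20}$$

Testing both state equations with $z_0$ and using (4), we get

$$J(u^k)-J(u_0)=\int_\Omega\big[H(x,u^k,y_0+\rho,\nabla y_0+\nabla\rho)-H^0-H^0_s\rho-H^0_t\cdot\nabla\rho\big]dx .$$

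On $E$ we replace $(\rho,\nabla\rho)$ by $(0,e^k)$. The error is at most

$$C\int_E(1+|e^k|+|V|)|V|\,dx\le C\varepsilon^{3/2}.$$

As $k\to\infty$, the resulting integral over $E$ tends to

$$\sum_l\int_{E_l}\langle H_\chi(x,e_l)\rangle\,dx\le(-\kappa+C\varepsilon)|E| .$$

Outside $E$ the integrand is bounded by $C|V|^2+C\mu\min\{|V|,|V|^2\}$, where $\mu=|z_0|+|\nabla z_0|\in L^2$. By (20) its integral is at most

$$C\varepsilon^{3/2}+C\varepsilon\,\|\mu1_{\{\mu>\varepsilon^{-1/2}\}}\|_2=o(\varepsilon).$$

Thus $J(u^k)<J(u_0)$ for small $\varepsilon$ and large $k$, while $|\{u^k\ne u_0\}|\le2\varepsilon|S|$. This contradicts local optimality.

For the last assertion, consider a laminate, a measurable set $\omega\subset Y$ and $\eta>0$. We claim that there is a simple function $(\chi,Z^*)$ on $\omega$ that takes the values $(i_l,\zeta_l)$ on sets of measure within $\eta$ of $\pi_l|\omega|$ and satisfies

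$$\operatorname{dist}(1_\omega(Z^*-\bar\zeta),\mathcal Z(Y))<\eta .$$

This is trivial for one leaf. For a combination of two laminates with weights $\vartheta$ and $1-\vartheta$, let $\nu$ be a normal of the difference of their barycentres. Split $\omega$ according to whether $\operatorname{fr}(k\,x\cdot\nu)<\vartheta$, apply Lemma 1, and use induction on both parts.

Now take $\omega=Y$ and $\bar e=0$. By Lemma 2 the field of $\chi$ is within $C\eta$ of $Z^*$. Letting $\eta\to0$ in (7) gives (9). ■

## 5. Incompleteness of the layered principle

The hypothesis of [9], imposed only along the state $y_0$, reads

$$a(x,u(x),y_0(x),\nabla y_0(x))=a^0(x)\quad\text{a.e.},\qquad\text{for every }u\in U_{ad}. \tag{21}$$

Our main result says that it is exactly the condition under which layers are enough.

**THEOREM 2.** *Let $n\ge3$, let $a$ and $b$ satisfy A1–A3, and let $u_0\in U_{ad}$ be arbitrary.*

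*(i) Suppose that (21) holds. Then for every $g$ satisfying A1 and A2, every list $u_1,\dots,u_N$ and a.e. $x$, the principles (7), (9) and (10) are equivalent.*

*(ii) Suppose that (21) does not hold. Then there are $\kappa>0$ and a bounded integrand $g=g(x,r,t)$ satisfying A1 and A2 with the following properties. For every list, a.e. $x$ and every laminate with $\bar e=0$,*

$$\sum\pi_lH_{i_l}(e_l)\ge\kappa\sum\pi_l\min\{1,|u_{i_l}(x)-u_0(x)|\}. \tag{22}$$

*Nevertheless (7) fails, for some list, on a set of positive measure, and $u_0$ is not locally optimal.*

PROOF: (i) Here $A_i(0)=0$ for all $i$, so every pattern has the field $Z=0$. Hence (10) implies (7). By Theorem 1, (7) implies (9), and (9) contains (10).

(ii) Choose $u_1\in U_{ad}$ violating (21). By Lusin's theorem there is a compact set $S\subset\Omega$, $|S|>0$, on which $y_0$ and $\nabla y_0$ are bounded, $A_1(x,0)\ne0$, and the maps $A_0(x,\cdot)$, $A_1(x,\cdot)$ depend continuously on $x$ in the locally uniform topology. We may assume that the conditions of A1–A3 hold at every point of $S$.

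Let $x_0$ be a point of density of $S$. Take $F$ and $\chi$ from Lemma 5 applied to $A_0(x_0,\cdot)$ and $A_1(x_0,\cdot)$. The function $x\mapsto\langle F(Z(x,\cdot))\rangle$ is continuous on $S$ and negative at $x_0$. So for some $\kappa>0$ it is less than $-2\kappa$ on a set $S'\subset S$ of positive measure. Define

$$g(x,r,t)=1_S(x)\,F\big(t-\nabla y_0(x),\ a(x,r,y_0(x),t)-a^0(x)\big)+\kappa\min\{1,|r-u_0(x)|\}.$$

For $x\in S$ the argument $(e,j)$ of $F$ satisfies $e\cdot j\ge\alpha|e|^2-C|e|$ and $|j|\le C(1+|e|)$, uniformly in $x$ and $r$. By Lemma 5 (i) the first term vanishes for $|e|\ge C$. Hence $g$ is bounded and satisfies A1 and A2.

Since $F$ vanishes near $0$, we have $g^0=0$ and $Dg^0=0$. Therefore $z_0=0$ and $H=g$, and for every list

$$H_i(x,e)=1_S(x)F(e,A_i(x,e))+\kappa\min\{1,|u_i(x)-u_0(x)|\}.$$

A laminate with $\bar e=0$ has $\bar\zeta\in\Lambda$. So (8) and Lemma 5 (ii) give (22). On the other hand, for the list consisting of $u_1$ and the pattern $\chi$ we have $\langle H_\chi(e)\rangle<-\kappa$ on $S'$. By Theorem 1, $u_0$ is not locally optimal. ■

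In the classical design problem the cost can be taken convex and independent of $x$. Consider two isotropic conductors $\sigma_0,\sigma_1$ in a mean field $t_0$, so that

$$A_i(e)=\sigma_i(t_0+e)-\sigma_0t_0 .$$

The mean current of a pattern is $\bar\sigma=\sigma_0t_0+\langle j\rangle$, and that of a laminate is $\bar\sigma=\sigma_0t_0+\bar j$.

**COROLLARY.** *Let $n\ge3$, let $\sigma_0\ne\sigma_1$ be positive, and let $t_0\ne0$. Then there are smooth strongly convex functions $g_0,g_1$ with bounded second derivatives, a pattern $\chi$ and $\kappa>0$ such that*

$$\langle g_\chi(t_0+e)\rangle\le\sum\pi_l\,g_{i_l}(t_0+e_l)-\kappa$$

*for every laminate with the same mean field and the same mean current as $\chi$.*

PROOF: Take $F$ and $\chi$ from Lemma 5 and put

$$g_i(t_0+e)=F(e,A_i(e))+C\sigma_i|t_0+e|^2 .$$

The first term has compact support, so $g_i$ is strongly convex for large $C$. For patterns and for laminates with $\bar e=0$ the mean of $e\cdot j$ is zero. So in both cases the mean of the second term is $C\,t_0\cdot\bar\sigma$. The mean of the first term is nonnegative for these laminates and negative for $\chi$. ■

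For a nonlinear equation the gradient need not appear in the cost at all. In the next theorem $Q=\{0,1\}$, and the nonzero boundary values are reduced to the form (3) by subtracting $x_1$.

**THEOREM 3.** *Let $n\ge3$. There are smooth functions $\Phi_0,\Phi_1$ on $\mathbb R^n$, vanishing near $0$ and having bounded derivatives of all orders, such that for all small $\tau>0$ the strongly convex potentials*

$$W_i(t)=\tfrac12\big(|t|^2+i\,t_1^2\big)+\tau\Phi_i(t),\qquad i=0,1,$$

*have the following properties.*

*(i) For some periodic mixture of the conductors $\nabla W_0$ and $\nabla W_1$, the pair of mean field and mean current is not a limit of such pairs for laminates, whatever their volume fractions.*

*(ii) For the state equation $\operatorname{div}\nabla W_u(\nabla y)=0$ in $\Omega$, $y=x_1$ on $\partial\Omega$, there is a linear cost*

$$\int_\Omega(\phi_1y+\phi_2u)\,dx,\qquad\phi_1,\phi_2\in L^\infty(\Omega),$$

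*for which $u_0=0$ satisfies the layered principle everywhere and is not locally optimal.*

PROOF: Write $t=\mathbf i_1+e$. For $\tau=0$ the frozen laws are

$$\hat A_i(e)=e+i(1+e\cdot\mathbf i_1)\mathbf i_1 .$$

Let $F$, $\chi$ and $\hat Z=(\hat e,\hat j)$ be given by Lemma 5 for these laws. Both graphs pass through $(-\mathbf i_1,-\mathbf i_1)$, and $F$ vanishes near this point by Lemma 5 (i). For small $\eta>0$ let $T_i$ be the closure of

$$\{e:\ F(e,j)\ne0\text{ for some }j\text{ with }|j-\hat A_i(e)|\le\eta\}.$$

These sets are compact, $-\mathbf i_1\notin T_0\cup T_1$, and $0\notin T_0$. Choose $\beta_i\in C_c^\infty$ with $0\le\beta_i\le1$ and $\beta_i=1$ on $T_i$, such that both functions vanish near $-\mathbf i_1$ and $\beta_0$ vanishes near $0$. With $0<\kappa<-\langle F(\hat Z)\rangle$ put

$$\gamma_i(e)=F(e,\hat A_i(e))+\kappa\beta_i(e).$$

Then $\gamma_i\in C_c^\infty$ and $\langle\gamma_\chi(\hat e)\rangle<0$. By uniform continuity there is $\eta'\in(0,\eta]$ such that

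$$F(e,j)\le\gamma_i(e)\qquad\text{whenever }|j-\hat A_i(e)|\le\eta' . \tag{23}$$

Define

$$\Phi_i(t)=\int_0^{t_2}\gamma_i(t_1-1,\xi,t_3,\dots,t_n)\,d\xi .$$

These functions have the stated properties, and $\Phi_0$ also vanishes near $\mathbf i_1$. The frozen laws of the potentials $W_i$ are $A_i(e)=\hat A_i(e)+\tau\nabla\Phi_i(\mathbf i_1+e)$. For small $\tau$ they satisfy (6), and by (23) every point $(e,j)$ of their graphs satisfies

$$(j-e)\cdot\mathbf i_2=\tau\gamma_i(e)\ge\tau F(e,j).$$

By (8) the barycentre of every laminate lies in the closed set

$$(\bar j-\bar e)\cdot\mathbf i_2\ge\tau F(\bar e,\bar j). \tag{24}$$

For $\bar e=0$ this forces $\bar j\cdot\mathbf i_2\ge0$. On the other hand, by Lemma 2 the field $(e,j)$ of $\chi$ for the laws $A_i$ is within $C\tau$ of $\hat Z$. So for small $\tau$

$$\langle j\rangle\cdot\mathbf i_2=\tau\langle\gamma_\chi(e)\rangle<0 . \tag{25}$$

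This proves (i).

For (ii) choose $z_0\in C_c^\infty(\Omega)$ equal to $x_2$ on a ball $U$, and put $\phi_1=\Delta z_0$. The state belonging to $u_0=0$ is $x_1$, and $A_0(e)=e$ near $0$. Hence $z_0$ is the adjoint state. It suffices to consider the list $u_1\equiv1$, for which

$$H_i(x,e)=i\,\phi_2(x)+A_i(e)\cdot\nabla z_0(x).$$

If $\vartheta$ is the total weight of the conductor 1 in a laminate, then (9) reads

$$\vartheta\phi_2(x)+\bar j\cdot\nabla z_0(x)\ge0 . \tag{26}$$

Put $\phi_2=0$ on $U$. There (26) holds by (24), whereas (7) fails by (25).

For a laminate with $\bar e=0$, (8) gives $\sum\pi_le_l\cdot A_{i_l}(e_l)=0$. By (6) and the Cauchy inequality it follows that $\sum\pi_l|e_l|^2\le C\vartheta$. Since $|A_i(e)-e|\le C(i+|e|^2)$, we obtain $|\bar j|\le C\vartheta$. So (26) holds outside $U$ as well if $\phi_2$ is a large constant there. By Theorem 1, $u_0$ is not locally optimal. ■

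Statement (i) is a purely nonlinear effect, as the usual argument shows (cf. [17, Section 2]). For two linear conductors in fixed proportions, $\langle j\rangle$ is an affine function of the difference of the means of $e$ over the two phases. The identity $\langle e\cdot j\rangle=0$ confines this difference to a solid ellipsoid. Its boundary points belong to laminates with two leaves, and any two of these can be laminated again. So laminates attain every mean current.

If $A_0$ is linear, ellipsoidal needles do not detect the example of Lemma 5 either. Normalize $A_0$ to the identity, and let $Z\in\mathcal Z(\mathbb R^n)$ be the field of one ellipsoidal inclusion $E_0$. Let $E_\tau$, $\tau\ge0$, be the confocal ellipsoids. By the classical solution, $Z$ is constant on $E_0$, and outside $E_0$ its potential has the form $\sum\varphi_i(\tau)x_i$ in principal axes. Hence on $\partial E_\tau$ the potential and the normal flux coincide with those of a constant pair $\zeta_\tau$. This pair is the mean of $Z$ over $E_\tau$, and $Z-\zeta_\tau\in\Lambda$ on $\partial E_\tau$. Therefore

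$$\frac d{d\tau}\Big[\int_{E_\tau}F(Z)\,dx-|E_\tau|F(\zeta_\tau)\Big]=\int_{\partial E_\tau}\big[F(Z)-F(\zeta_\tau)-\nabla F(\zeta_\tau)\cdot(Z-\zeta_\tau)\big]\frac{dS}{|\nabla\tau|}\ge0 .$$

The bracket on the left vanishes at $\tau=0$, and $F(\zeta_\tau)=0$ for large $\tau$. Thus $\int F(Z)\,dx\ge0$ for every ellipsoid.

The restriction $n\ge3$ was used only in Lemma 4, where the field of the wire has to weaken with the distance from it. We do not know whether Theorem 2 (ii) holds in the plane. After rotating $j$ through a right angle, a function as in Lemma 5 would there be rank-one convex and not quasiconvex on $2\times2$ matrices. Whether such functions exist is the remaining planar case of Morrey's problem (see [11]).
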